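# The Reach of Trigger Selection by Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a first-order theory. Lynch and Miner obtain triggers for $T$ by saturating it under Resolution, up to subsumption and tautologies, with a valid selection function and without built-in equality. We ask when this can be made to work if $T$ may first be reformulated with any auxiliary symbols and any ordering. We show that sets with union, intersection and subset have no finite saturation of this kind. A theory given by finitely many identities has one if and only if only finitely many of its classes of terms contain two terms with different sets of variables. Equality with one unary function symbol has finite saturations, but each of them makes the solver run forever on some satisfiable problem. In contrast, every theory over finitely many predicates and constants whose ground problem is decidable has a finite saturation on which the solver always halts.

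## 1 Introduction

SMT solvers use triggers to choose the ground instances of quantified clauses. When the triggers stop producing instances, the solver usually cannot tell whether its ground model extends to the quantified clauses. Lynch and Miner [10] give a method that provides this guarantee: saturate the theory under Resolution with a valid selection function, and use the selected literals as triggers.

The method needs a finite saturation, and a failed attempt does not show that there is none. Another ordering or a few new symbols might succeed. Appendix B of [10] gives a case in point. It saturates the membership clauses for union, intersection and complement, but omits subset, for which the authors found no saturation.

**Example 1.** The omitted predicate is defined by the following clauses, where $sk$ is a Skolem function.

$$\neg sub(X,Y)\vee\neg mem(E,X)\vee mem(E,Y)$$
$$sub(X,Y)\vee mem(sk(X,Y),X)$$
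$$sub(X,Y)\vee\neg mem(sk(X,Y),Y)$$

We ask which theories the method can handle under *some* presentation. A presentation may use arbitrary new predicates and functions, provided that it gives the same answer as the theory on every ground problem. As in [10], equality is not built in, and saturation deletes only subsumed clauses and tautologies. We prove the following.

1. The set theory of Example 1 has no finite saturated presentation. It does not even have an infinite one with clauses of bounded length. The same holds for lattices, groups, lists and arrays.
2. A theory given by finitely many identities has a finite saturated presentation exactly when it has finitely many *irregular* classes. These are the classes of provably equal terms that contain two terms with different sets of variables.
3. Equality with one unary function symbol has finite saturated presentations, but none gives a decision procedure. For each of them there is a satisfiable problem on which no run of the solver halts.
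4. A theory over finitely many predicates and constants has a finite saturated presentation on which the solver always halts exactly when its ground problem is decidable.

We also show that every theory over a finite signature with a decidable ground problem has a finite presentation with complete and terminating triggers. So the limits above belong to saturation, and not to triggers themselves.

The negative results start from one observation. Subsumption and tautology deletion never bring in a new atom, so a saturated set stays saturated when its instances are restricted to any set of atoms. The triggers must therefore find a refutation inside *every* set of atoms that supports one. With transitivity we can build a refutation in which all long-range information is carried by atoms that the triggers never create.

Section 2 gives definitions, and Section 3 describes the solver and proves the restriction property. Section 4 proves the impossibility theorem. Section 5 gives the two classifications. Sections 6 and 7 discuss related work and open questions.

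## 2 Preliminaries

We use one-sorted first-order logic without equality, with the terminology of [1, 10]. Capital letters in clauses are variables, and a clause is a multiset of literals. A *theory* is a set of clauses over a finite signature. There is also an infinite supply of *free constants*, which occur in no theory. A *problem* for $T$ is a finite set $G$ of ground clauses over the signature of $T$ and the free constants. We call $T$ *decidable* if the satisfiability of $T\cup G$ is decidable, given $G$.

**Definition 1.** A theory $S$, whose signature contains that of $T$, is a *presentation* of $T$ if $S\cup G$ and $T\cup G$ are equisatisfiable for every problem $G$ for $T$.

A presentation of $T$ entails $T$, since the negation of a clause can be written as a problem.

An *ordering* is a well-founded partial order on atoms that is stable under substitution. If it is given only on atoms without free constants, we extend it by reading free constants as variables. Literals are compared by their atoms, and $A<\neg A$.

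An *interpretation* is a consistent set of ground literals. It gives each ground atom one of three *values*: true, false or undefined. A Herbrand model over some of the free constants is an interpretation, in which atoms with other free constants are undefined.

## 3 Inference System

A *selection function* assigns to each clause $C$ a set $Sel(C)$ of its literal occurrences. Ground clauses go directly to the SAT solver, so we select nothing in them. The rules Resolution and Factoring are

$$\frac{A\vee\Gamma\qquad\neg B\vee\Delta}{(\Gamma\vee\Delta)\sigma}\qquad\qquad\frac{A\vee B\vee\Gamma}{(A\vee\Gamma)\sigma}$$

where $\sigma=mgu(A,B)$, the literal $A$ is selected, and in Resolution $\neg B$ is selected too. A set $S$ is *saturated* if each conclusion from $S$ is a tautology or contains, as a multiset, an instance of a clause of $S$.

**Definition 2.** A set $K\subseteq Sel(C)$ is *critical* if $K=Sel(C)$, or if $Sel(C)-K$ has no negative literal and omits a maximal literal of $C-K$. The selection function is *valid* if every critical set contains all the variables of its clause. It is *strict* if it is valid and $Sel(C)$ is the only critical set of each clause $C$.

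This is the validity condition of [10] in contrapositive form. A *saturated presentation* is one that is saturated under some ordering and some valid selection function.

The *solver* runs a SAT procedure on $G$ and the ground clauses of $S$. It assigns values only to atoms of its current ground clauses. At any time it may add an instance $C\theta$ such that, for some critical set $K$ of $C$, all literals of $K\theta$ are currently false. It answers "unsat" when it refutes the ground clauses. It answers "sat" when it satisfies them all and no new instance can be added. If only finitely many instances can arise, it halts. A presentation is *terminating* if every run on every problem halts.

For strict selection functions this is the Instantiation rule of [10], which uses only $K=Sel(C)$. All our saturated presentations will be strict. For other valid selection functions the remaining critical sets are needed, and Theorem 1 of [10] requires this small correction. The following one-variable version of Example 5 of [10] shows why.

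**Example 2.** Order atoms by $r>q>p$, and select the underlined literals.

$$\underline{\neg p(X)}\vee\neg q(X)\qquad p(X)\vee\underline{\neg q(X)}\qquad\neg p(X)\vee\underline{q(X)}\qquad\underline{p(X)}\vee q(X)\vee\underline{\neg r(X)}$$

The selection is valid and both resolvents are tautologies. Adding $r(a)$ makes the set unsatisfiable, but $\{r(a)\}$ does not falsify the whole selected set of any instance. It does falsify the critical set $\{\neg r(X)\}$ of the last clause.

An interpretation $M$ is *closed* for a ground instance $C\theta$ if $M\models C\theta$ whenever $M$ falsifies all of $K\theta$ for some critical set $K$. It is *closed* if it is closed for every ground instance of $S$. An answer "sat" comes with a finite closed interpretation that satisfies $G$.

For a set $U$ of ground atoms, let $S|U$ be the set of ground instances of $S$ whose atoms all lie in $U$. The next lemma is the completeness argument of [1, 10], carried out inside $U$. Nothing is assumed about $U$.

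**Lemma 1.** *Let $S$ be saturated. Let $M$ be an interpretation with atoms in $U$ that is closed for every instance in $S|U$. Then $M$ extends to a truth assignment on $U$ that satisfies $S|U$.*

*Proof.* Let $V$ be the set of atoms of $U$ undefined in $M$. Extend the ordering on $V$ to a well-order. We extend $M$ to an assignment $I$ by recursion on $V$. An instance in $S|U$ *produces* $A\in V$ if it has a selected positive occurrence of $A$, and each of its other literals is either false in $M$, or false in $I$ with an atom of $V$ smaller than $A$. Make $A$ true exactly when it is produced.

Suppose some $C\theta\in S|U$ is false in $I$. Choose it so that the multiset of its atoms from $V$ is minimal. Let $K$ consist of the selected occurrences whose instances are false in $M$. Since $M\not\models C\theta$, the set $K$ is not critical.

**Case 1:** $Sel(C)-K$ has a negative literal. Then $C\theta=\neg A\vee\Delta$ with $\neg A$ selected and $A\in V$ true. Some instance $A\vee\Gamma$ produced $A$. So $\Gamma\vee\Delta$ is an instance of a Resolution conclusion.

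**Case 2:** $Sel(C)-K$ has no negative literal. Then it is nonempty and contains all maximal literals of $C-K$, and its instances lie in $V$. Let $A$ be the largest atom of $V$ in $C\theta$. Any literal of $C$ that is instantiated to $A$ or $\neg A$ is maximal in $C-K$. Otherwise it would lie below a positive literal of $Sel(C)-K$, whose instance would be larger than $A$. So all occurrences of $A$ are positive and selected. There are at least two, since $C\theta$ does not produce $A$. Deleting one gives an instance of a Factoring conclusion.

In both cases the new instance is false in $I$, has its atoms in $U$, and has a smaller multiset. The conclusion is therefore not a tautology, so the new instance contains an instance of $S$. That instance lies in $S|U$ and contradicts minimality. ∎

Taking $U$ to be all ground atoms shows that an answer "sat" is correct. We also need a source of closed interpretations that does not depend on termination.

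**Lemma 2.** *If the selection function is valid, then a Herbrand model of $S$ over any set of free constants is closed.*

*Proof.* If a critical set is false under $\theta$, then $\theta$ maps every variable of the clause into the domain of the model. So the model satisfies the instance. ∎

## 4 Impossibility Proof

In this section $X\equiv Y$ is any quantifier-free formula in two variables over the signature of $S$. The theorem says that a closed interpretation cannot leave many inequivalent terms separated from terms they are equivalent to.

**Theorem 1.** *Let $S$ be a saturated set, possibly infinite, whose clauses have bounded length. Suppose $S$ entails that $\equiv$ is an equivalence relation. Then there is a number $N$ such that no closed interpretation $M$ with finitely many free constants, and no ground terms $t_0,\dots,t_N,u_0,\dots,u_N$, satisfy all of the following.*

1. *$S\cup M$ entails $t_i\equiv u_i$ for all $i$, and $t_i\not\equiv t_j$ for all $i\ne j$.*
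2. *All atoms of each formula $t_i\equiv t_i$ are defined in $M$.*
3. *No atom defined in $M$ contains both some $t_i$ and some $u_j$ as subterms.*

*Proof.* By Herbrand's theorem, a finite set $H$ of instances of $S$, with variables among $X,Y,Z$ and no free constants, propositionally implies

$$(X\equiv Y)\wedge(Y\equiv Z)\;\Rightarrow\;X\equiv Z.$$

Let $\mathcal A$ be the set of atoms in $H$ or in this formula, and let $N=3^{|\mathcal A|}$. We write $A[x,y,z]$ for the result of substituting $x,y,z$ for $X,Y,Z$.

Suppose $M$ and the terms exist. By the pigeonhole principle there are $s=t_i$ and $t=t_j$, with $i\ne j$, such that $A[s,s,s]$ and $A[t,t,t]$ have the same value in $M$ for every $A\in\mathcal A$. Put $u=u_i$. Then

$$A[u,s,s]\text{ and }A[u,t,t]\text{ have the same value in }M\text{ for every }A\in\mathcal A.\tag{$*$}$$

If $X$ does not occur in $A$, this follows from the choice of $s$ and $t$. If $X$ is the only variable of $A$, the two atoms are identical. Otherwise both are undefined, by condition 3.

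**The set of atoms.** Let $w$ bound the length of the clauses, and let $n=w+4$. Take free constants $b_1,\dots,b_n$ that do not occur in $M$, $s$, $t$ or $u$. Put $b_0=s$ and $b_{n+1}=t$. Let $U_0$ be the set of all ground atoms without $b_1,\dots,b_n$, and let

$$U=U_0\cup\{A[u,b_l,b_{l+1}]\mid A\in\mathcal A,\ 0\le l\le n\}.$$

**A closed interpretation on $U$.** For $1\le k\le n-1$, let $\pi_k$ replace $b_1,\dots,b_k$ by $s$ and $b_{k+1},\dots,b_n$ by $t$. For each $B\in U$, the value of $\pi_k(B)$ in $M$ is the same for all $k$, with at most one exception. This is clear for $B\in U_0$. For $B=A[u,b_l,b_{l+1}]$, the atom $\pi_k(B)$ is $A[u,s,s]$ when $k>l$ and $A[u,t,t]$ when $k<l$, so $(*)$ applies.

Let $M'$ give $B$ this common value. The value is unambiguous because there are at least three choices of $k$. On $U_0$, the interpretation $M'$ agrees with $M$.

Consider an instance $D\in S|U$. It has at most $w$ atoms, and $n-1>w$, so some $k$ is exceptional for none of them. Since $S$ has no free constants, $\pi_k(D)$ is an instance of the same clause. Each of its literals has the value in $M$ that the corresponding literal of $D$ has in $M'$. As $M$ is closed for $\pi_k(D)$, it follows that $M'$ is closed for $D$.

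**The contradiction.** By Lemma 1, $M'$ extends to an assignment $I$ on $U$ satisfying $S|U$. The restriction of $I$ to $U_0$ is a Herbrand model of $S\cup M$. So $I$ satisfies $s\equiv s$, $u\equiv s$ and $u\not\equiv t$.

Let $0\le l\le n$. Each atom of $b_l\equiv b_{l+1}$ has the value in $M'$ that the corresponding atom of $s\equiv s$ has in $M$. These values are defined, by condition 2. Hence $I\models b_l\equiv b_{l+1}$. The clauses $H[u,b_l,b_{l+1}]$ belong to $S|U$, so $I\models u\equiv b_l$ implies $I\models u\equiv b_{l+1}$. Induction on $l$ gives $I\models u\equiv t$, a contradiction. ∎

The first application concerns theories in which an argument can be erased.

**Corollary 1.** *Suppose $T$ entails that $\equiv$ is an equivalence relation and that $u(X,Z)\equiv X$, where $Z$ occurs in the term $u$. Suppose some model of $T$ has infinitely many $\equiv$-classes. Then $T$ has no saturated presentation with clauses of bounded length, and in particular no finite one.*

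*Proof.* Let $S$ be such a presentation, and take $N$ from Theorem 1. Since $S$ presents $T$, it has a Herbrand model $M$ over free constants $a_0,\dots,a_N$ in which these are pairwise inequivalent. By Lemma 2, $M$ is closed. Take $t_i=a_i$ and $u_i=u(a_i,z)$, where $z$ is another free constant. All three conditions of Theorem 1 hold. ∎

**Example 3.** For the set theory of Example 1, let $X\equiv Y$ be $sub(X,Y)\wedge sub(Y,X)$, and let $u=union(X,int(X,Z))$. For a model with infinitely many classes, take the subsets of $\mathbb N$ with their usual operations and inclusion. Let $mem(E,X)$ mean $\min E\in X$, with $\min\emptyset=0$, and let $sk(X,Y)=X\setminus Y$. So Corollary 1 applies.

With equality given by axioms, it also applies to these theories.

| Theory | $u(X,Z)$ |
|---|---|
| Lattices | $X\sqcup(X\sqcap Z)$ |
| Groups | $(X\cdot Z)\cdot Z^{-1}$ |
| Lists | $car(cons(X,Z))$ |
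| Arrays, with one sort | $select(store(Z,Z,X),Z)$ |

The second application uses terms that are too deep to occur in a finite interpretation.

**Corollary 2.** *Let $S$ be finite and saturated under a valid selection function. Suppose $S$ entails that $\approx$ is a congruence for a function symbol $f$ of positive arity. Then for some $N$ the solver never answers "sat" on*

$$G_N=\{a_i\approx a_i,\ \ f(a_i,\dots,a_i)\approx a_i\mid 0\le i\le N\}\cup\{a_i\not\approx a_j\mid 0\le i<j\le N\}.$$

*Proof.* Take $N$ from Theorem 1. An answer "sat" gives a finite closed $M\supseteq G_N$. Let $t_i=a_i$. Obtain $u_i$ from $a_i$ by iterating $x\mapsto f(x,\dots,x)$ until the term is deeper than every term in $M$. This contradicts Theorem 1. ∎

If $S$ presents equality with the function symbol $f$, then $S\cup G_N$ is satisfiable. So no run on $G_N$ halts.

The third application concerns the termination criteria of [10].

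**Corollary 3.** *Let $S$ be finite and saturated under a strict selection function. Suppose that each literal of each non-ground clause has all its variables in one selected literal. If $S$ entails that $\equiv$ is an equivalence relation, then there is a finite bound on the number of $\equiv$-classes in models of $S$.*

*Proof.* Otherwise take $N$ from Theorem 1, and a Herbrand model over distinct free constants $t_i,v_i,u_i$ for $0\le i\le N$, with $t_i\equiv v_i\equiv u_i$ and the $t_i$ pairwise inequivalent. Obtain $M$ by making undefined every atom that contains both some $t_i$ and some $u_j$. If all selected literals of an instance are defined in $M$, then all its literals are. So $M$ is closed, which contradicts Theorem 1. ∎

The condition on variables holds if a single literal is selected. It also holds if all maximal literals are selected and each atom has finitely many smaller atoms, since then $B<A$ forces every variable of $B$ to occur in $A$. Thus, for strict selection, Theorems 3 and 4 of [10] apply to no presentation of pure equality.

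## 5 Classification and Decision Procedure Results

We build saturated sets mainly from two kinds of clauses.

A *forward rule* $B_1\wedge\dots\wedge B_m\to\varphi$ stands for the clauses $\neg B_1\vee\dots\vee\neg B_m\vee\Gamma$, one for each clause $\Gamma$ in a conjunctive normal form of $\varphi$. Exactly the literals $\neg B_i$ are selected, and they must contain all the variables.

A *definition* $A\Leftrightarrow\varphi(B_1,\dots,B_m)$ has one clause for each truth assignment to the atoms $B_i$. This clause says that the assignment implies $A$ or implies $\neg A$, according to the value of $\varphi$. Only the literal of the *head* $A$ is selected. Each $B_i$ must be smaller than $A$ and have its variables in $A$. As before, nothing is selected in a ground clause of either kind.

**Lemma 3.** *Let $S$ consist of ground clauses, forward rules and definitions. Suppose that heads of different definitions have no common instance, and that no head predicate occurs on the left of a forward rule. Then the selection function is strict and $S$ is saturated.*

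*Proof.* Strictness is immediate from Definition 2. Resolution is possible only between two clauses of one definition, and the unifier is then a renaming. The two clauses come from different assignments, so the conclusion is a tautology. Factoring would unify a head with a smaller atom, which stability forbids. ∎

We will guard axioms with a predicate $dom$. No positive occurrence of $dom$ is selected, so the guards block Resolution. The ground problem does not declare its constants to be in $dom$. We therefore let the solver choose, and make each element outside $dom$ behave as a copy of an element inside it.

Let $E$ be a finite set of identities. Let $Eq(E)$ consist of $E$ and the axioms that make $\approx$ a congruence. A class of $E$-equal terms with variables is *irregular* if it contains two terms with different sets of variables. An identity is *regular* if its two sides have the same variables. The next lemma supplies the elements to be copied.

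**Lemma 4.** *Suppose $E$ has finitely many irregular classes, and add a new constant $c$ to the signature. Then there are a finite set of identities $E'\supseteq E$ and a finite nonempty set $R$ of ground terms such that:*

1. *Every model of $E$ embeds in a model of $E'$.*
2. *For each function symbol $f$, argument position $i$ and $r\in R$, there is $\delta(f,i,r)\in R$ such that $E'$ proves $f(X_1,\dots,X_{i-1},r,X_{i+1},\dots,X_n)\approx\delta(f,i,r)$.*

*Proof.* Suppose first that there is no irregular class. Let $R=\{c\}$, and add all identities $f(X_1,\dots,c,\dots,X_n)\approx c$. Adjoining an absorbing element to a model preserves regular identities, so both claims hold.

Otherwise let $E'=E$. An irregular class contains terms $t$ and $u$ with a variable that occurs in $u$ but not in $t$. That variable can be renamed to a fresh one. It follows that instances and superterms of members of irregular classes again lie in irregular classes.

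Now let $t$ lie in an irregular class. Among infinitely many variable-disjoint renamings of $t$, two must be $E$-equal. Substituting into them independently shows that $t$ is $E$-equal to all its instances. Form $R$ by taking one term from each irregular class and replacing its variables by $c$. If $r\in R$ comes from $t$, then $f(\dots,r,\dots)$ is $E$-equal to $f(\dots,t,\dots)$. This term lies in an irregular class, so it is $E$-equal to a member of $R$. ∎

**Theorem 2.** *For a finite set of identities $E$, the theory $Eq(E)$ has a finite saturated presentation if and only if $E$ has finitely many irregular classes. In that case the selection function can be chosen strict.*

*Proof.* Suppose $S$ is such a presentation and there are infinitely many irregular classes. Take $N$ from Theorem 1. From each of $N+1$ different irregular classes choose $t_i$ and $u_i$, where $u_i$ has a variable that is not in $t_i$. In $u_i$, replace all such variables by a free constant $z$. Then replace the remaining variables, in all the terms, by other distinct free constants.

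The $t_i$ are distinct in the free algebra of $E$. So $S$ has a Herbrand model $M$, over finitely many free constants other than $z$, in which they are pairwise inequivalent. Lemma 2 and Theorem 1 give a contradiction.

For the converse, take $E'$, $R$ and $\delta$ from Lemma 4. Introduce unary predicates $bit_1,\dots,bit_m$, and fix a surjection from $\{0,1\}^m$ onto $R$. The bits of an element $x$ then name a term $\rho(x)\in R$. Let $\hat x$ be $x$ if $dom(x)$ holds, and $\rho(x)$ otherwise. The presentation $S$ has four parts, where $f$ ranges over the function symbols of positive arity.

1. The clause $dom(a)$ for each constant $a$ of the signature, including $c$, and the rules
$$dom(X_1)\wedge\dots\wedge dom(X_n)\to dom(f(\bar X)),\qquad dom(f(\bar X))\to dom(X_i).$$
2. For each clause $C$ of $Eq(E')$ with variables $X_1,\dots,X_n$, the rule $dom(X_1)\wedge\dots\wedge dom(X_n)\to C$, with $\approx$ renamed to a new predicate $eq$.
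3. Definitions of the atoms $bit_j(f(\bar X))$ from the atoms $dom(X_i)$ and $bit_l(X_i)$. If $i$ is the first position where $dom(X_i)$ fails, they make $\rho(f(\bar X))=\delta(f,i,\rho(X_i))$. If there is no such position, they make all the bits false.
4. The definition $X\approx Y\Leftrightarrow eq(\hat X,\hat Y)$, written as a case distinction on $dom$ and the bits of $X$ and $Y$.

Put $\approx$-atoms above $bit$-atoms, and those above all other atoms. Compare $bit$-atoms by the proper subterm relation on their arguments. Then Lemma 3 applies.

Suppose $Eq(E)\cup G$ has a model. Its quotient by $\approx$ embeds in a model of $E'$, where $G$ still holds. Make $dom$ true everywhere, all bits false, and $eq$ equality. This gives a model of $S\cup G$.

Conversely, take any model of $S$. By parts 1 and 2, $dom$ is a subalgebra, and its quotient by $eq$ satisfies $E'$. Map each element $x$ to the class of $\hat x$. This map preserves $f$ when all arguments are in $dom$. Otherwise $f(\bar x)$ is outside $dom$, and the map preserves $f$ by part 3 and Lemma 4. So it is a homomorphism into a model of $E$. By part 4 its kernel is $\approx$, and therefore $Eq(E)$ holds. ∎

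For regular identities, saturation is possible but does not give a decision procedure.

**Corollary 4.** *Let $E$ be a finite set of regular identities in a signature with a function symbol of positive arity. Then $Eq(E)$ has a finite saturated presentation, but no terminating one.*

*Proof.* On the subsets of $\mathbb N$, interpret every function symbol as union and every constant as $\emptyset$. This algebra satisfies exactly the regular identities. So $E$ has no irregular class, and Theorem 2 applies. The algebra also shows that each $G_N$ of Corollary 2 is satisfiable in $Eq(E)$. ∎

This covers uninterpreted functions, associativity, commutativity and monoids. Without function symbols the situation is quite different.

**Theorem 3.** *Let $T$ be a theory, possibly infinite, whose signature has only predicates and constants. Then $T$ has a finite, saturated, terminating presentation if and only if $T$ is decidable. In that case the selection function can be chosen strict.*

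*Proof.* Such a presentation decides $T$, by Lemma 1. For the converse, let $T$ be decidable. We may assume that its signature has a predicate and a constant $c$. The presentation will list finite parts of a model and check each of them with a Turing machine.

Give each predicate $p$ a copy $p^\circ$, and let $r\ge1$ bound the arities. Let $A_1,\dots,A_m$ be all atoms $p^\circ(\dots)$ whose arguments are among $X_1,\dots,X_r$ and the constants of the signature. The *code* of a list of $n\ge1$ elements records the truth values of $A_1,\dots,A_m$ on every $r$-tuple from the list. The first coordinate varies fastest, and the bits are written from right to left. A word of length $mn^r$ thus describes a set of ground literals in the signature of $T$ over $n$ free constants. Fix a deterministic Turing machine that always halts, and rejects such a word exactly when those literals are unsatisfiable in $T$.

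**The clauses.** Let $\hat x$ be $x$ if $dom(x)$ holds, and $c$ otherwise. Lists are built with $nil$ and a colon. The presentation $S$ has six parts.

1. The clause $dom(a)$ for each constant $a$ of the signature of $T$, and the definitions $p(X_1,\dots,X_n)\Leftrightarrow p^\circ(\hat X_1,\dots,\hat X_n)$.

2. The rule $dom(X)\to eq(X,X)$. Also, for each argument position of each $p^\circ$, with the other positions filled by distinct variables $Z_i$, the rule
$$dom(X)\wedge dom(Y)\wedge\textstyle\bigwedge_i dom(Z_i)\to\neg eq(X,Y)\vee\big(p^\circ(\dots X\dots)\leftrightarrow p^\circ(\dots Y\dots)\big).$$

3. The following clause, with the underlined literals selected:
$$\underline{\neg eq(X,X)}\vee\underline{eq(X,Y)}\vee neq(X,Y).$$

4. Rules that build lists:
$$dom(X)\to out(X,nil),\qquad out(X,L)\to list(X{:}L),$$
$$out(X,L)\wedge list(Y{:}L)\wedge neq(X,Y)\to out(X,Y{:}L).$$

5. Rules that compute codes. Here $1\le j\le m$, $1\le i\le r$, and $\bar P$ abbreviates $X_1{:}L_1,\dots,X_r{:}L_r$.
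$$list(L)\to scan_1(L;L,\dots,L;nil)$$
$$scan_j(L;\bar P;W)\to\neg A_j\vee scan_{j+1}(L;\bar P;1{:}W)$$
$$scan_j(L;\bar P;W)\to A_j\vee scan_{j+1}(L;\bar P;0{:}W)$$
$$\begin{aligned}&scan_{m+1}(L;X_1{:}nil,\dots,X_{i-1}{:}nil,X_i{:}Y{:}L_i,L_{i+1},\dots,L_r;W)\\&\qquad\to scan_1(L;L,\dots,L,Y{:}L_i,L_{i+1},\dots,L_r;W)\end{aligned}$$
$$scan_{m+1}(L;X_1{:}nil,\dots,X_r{:}nil;W)\to q_0(nil,W)$$

6. The usual encoding of the machine by forward rules with one premise. A state is a predicate on the two halves of the tape, and $q_0$ is the initial state. A typical move is $q(L,0{:}W)\to q'(1{:}L,W)$. The rejecting state has the rule $q_{rej}(L,W)\to\bot$.

**Saturation.** Put the atoms of the predicates of $T$ above the $eq$-atoms, and those above all other atoms. Lemma 3 covers everything except the clause in part 3. Its selection is strict because $eq(X,Y)>neq(X,Y)$. It has no factor, and $eq$ is selected in no other clause. Its only resolvent with itself is
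$$\neg eq(X,X)\vee neq(X,X)\vee eq(X,Y)\vee neq(X,Y),$$
which it subsumes.

**Every model of $S$ satisfies $T$.** Suppose a clause of $T$ is false on some elements. By part 1, its copy with the predicates $p^\circ$ is false on some elements of $dom$. Process those elements in turn, starting with the list $\ell=c{:}nil$. We maintain that $list$ holds for every nonempty suffix of $\ell$.

If the next element $a$ satisfies $eq(a,b)$ for some $b$ in $\ell$, replace $a$ by $b$. The clause stays false, by part 2. Otherwise parts 2 and 3 give $neq(a,b)$ for all $b$ in $\ell$. Part 4 then gives $out(a,\ell)$ and $list(a{:}\ell)$, and we add $a$ to $\ell$.

At the end the clause is false on elements of $\ell$. Part 5 derives $q_0(nil,W)$ for the code $W$ of $\ell$. The machine rejects $W$, which contradicts part 6.

**If $T\cup G$ is satisfiable, so is $S\cup G$.** Let $Q$ be the set of constants in $G$ or in the signature of $T$. Take a Herbrand model of $T\cup G$ with domain $Q$. Enlarge the domain to all terms built from $Q$ and the new symbols. Let $dom$ hold exactly on $Q$, and let $p^\circ$ be the original relation $p$. Let $eq$ be identity and $neq$ its complement. Define $p$ by part 1, which does not change it on $Q$.

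Give the remaining predicates the least interpretation closed under parts 4 to 6, leaving out the rule for $q_{rej}$. Only correct codes of lists over $Q$ are passed to the machine. None is rejected, so the rule for $q_{rej}$ holds too.

**Termination.** We bound, by induction on a run, the atoms that can ever appear. The arguments of $p$, $p^\circ$, $dom$, $eq$ and $neq$ always lie in the finite set $Q$. A new atom $neq(a,b)$ can come only from part 3, at a moment when $eq(a,a)$ is true and $eq(a,b)$ is false. So $a$ and $b$ are different constants, whatever the solver does before or afterwards.

It follows that in every atom $out(a,\ell)$ or $list(a{:}\ell)$, the list $a{:}\ell$ is a list over $Q$ without repetition. There are finitely many such lists. For a list of length $n$, part 5 advances through its tuples and stops after $mn^r$ bits, so it yields finitely many atoms. The machine halts on each resulting word. Thus only finitely many atoms can appear. Since the selected literals contain all variables, only finitely many instances can appear. ∎

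Finally, the restriction on function symbols disappears if the triggers need not come from a saturation. Here each non-ground clause has one trigger set, which contains all its variables and takes the place of the critical sets.

**Corollary 5.** *Every decidable theory $T$ has a finite presentation and a choice of triggers with which the solver always halts with the correct answer.*

*Proof.* For a Herbrand model $J$ of $T$ over all the free constants, let $J^\flat$ be the relational structure with a copy $p^\flat$ of each predicate and the graph $F_f$ of each function symbol or constant $f$ of the signature. Let $T^\flat$ be the set of clauses true in every $J^\flat$. A finite set of ground literals is satisfiable in $T^\flat$ exactly when it holds in some $J^\flat$ for some values of its free constants.

To decide this, read the free constants as variables, and simultaneously unify $f(\bar x)$ with $y$ for every positive literal $F_f(\bar x,y)$. The literals are satisfiable exactly when the most general unifier exists, unifies no such pair from a negative literal, and turns the $p^\flat$-literals into a problem satisfiable in $T$. So $T^\flat$ is decidable.

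Let $S^\flat$ be its presentation from Theorem 3. Form $S$ by adding the following clauses, each triggered by its first literal.

$$\neg p(\bar X)\vee p^\flat(\bar X)\qquad p(\bar X)\vee\neg p^\flat(\bar X)\qquad\neg p(\bar X)\vee term(X_i)\qquad p(\bar X)\vee term(X_i)$$
$$\neg term(f(\bar X))\vee term(X_i)\qquad\neg term(f(\bar X))\vee F_f(\bar X,f(\bar X))$$

The termination proof of Theorem 3 applies, with $Q$ consisting of $c$, the constants of $T$ and all subterms in $G$. If the answer is "sat", Lemma 1 for $S^\flat$ shows that the final $p^\flat$- and $F_f$-literals hold in some $J^\flat$, for some values of the terms in $Q$. These values respect the function symbols, so $T\cup G$ is satisfiable.

Now suppose $T\cup G$ is satisfiable, and take a Herbrand model $J$ of it over the whole signature of $S$. Terms with a new top symbol behave as free constants, so $J^\flat\models T^\flat$. Apply the model construction of Theorem 3, with $Q$ the whole domain, and make $term$ true everywhere. This gives a model of $S\cup G$. Whenever $S\cup G$ is satisfiable the answer must be "sat", so the three conditions are equivalent. ∎

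## 6 Related Work

The framework and the question about subset come from Lynch and Miner [10]. Lemma 1 adapts their proof, which uses the model construction of Bachmair and Ganzinger [1]. Dross et al. [5] turn axioms with triggers into decision procedures, given proofs of completeness and termination. Ge, Garcia and Summers [7] prove termination for a set theory with triggers. These papers study given axiomatizations, while our results range over all presentations of a theory.

The closest impossibility result we know is due to Burel and Dowek [4]. Using Gödel's second incompleteness theorem, they show that ordered resolution with selection does not halt on simple type theory, for orderings and translations whose required properties are provable in that theory. Our argument needs selected literals that cover the variables. In return it applies to very weak theories, and to all orderings and presentations.

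Basin and Ganzinger [2] relate saturation to locality, and Kazakov and de Nivelle [9] obtain resolution decision procedures in the presence of transitivity. Both use stronger redundancy criteria, which may appeal to atoms outside the deleted clause. Han and Lynch [8] combine instantiation with superposition, treat a theory of lists, and ask which equational theories have finite saturations. Theorem 2 answers the corresponding question for the calculus of [10], but does not apply to theirs.

Bourgaux et al. [3] show that existential rules with a terminating standard chase express all decidable queries closed under homomorphisms. The plan of guessing equality and passing finite structures to a Turing machine follows theirs, and Corollary 5 is an analogue of their result. Theorem 3 must in addition produce a saturated set, and its termination proof rests on triggers of opposite signs.

Domain predicates are familiar from SATCHMO [11]. The preservation of regular identities by an absorbing element is a special case of Płonka's construction [12]. Cutting a long cycle at a place that a local test cannot see, as in Theorem 1, is in the spirit of Fagin's proof that connectivity is not in monadic NP [6].

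## 7 Conclusion

Over predicates and constants, trigger selection by saturation can decide every decidable theory. With one function symbol it cannot decide equality, and for sets with subset it cannot even produce a finite saturation. For finitely many identities, the number of irregular classes determines exactly when a finite saturation exists.

The negative results assume that equality is not built in, that only subsumed clauses and tautologies are deleted, and that the ground problem is given to the solver unchanged. They show that an extension of the method to these theories needs more than a better ordering or more auxiliary symbols. It remains open how far full redundancy extends the reach of the method. We also do not know which equational theories with a finite, nonzero number of irregular classes have terminating saturated presentations.
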